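# Exact rates for a shallow-cut projection method at sharp solutions and under error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how active constraints affect the speed of the projection method of Reich, Thong, Dong, Li and Dung for pseudomonotone variational inequalities in real Hilbert spaces. Suppose that the operator has a concave modulus of continuity $\omega$ and that the solution is sharp. From every other starting point, the error is then at least of order $1/n$ and at most of order $\omega(1/n)$. The upper bound is optimal in the worst case over nearby starting points. If $\omega$ satisfies Dini's condition or the feasible set is a polyhedron, we find the exact asymptotics in terms of the accepted step sizes. For Lipschitz continuous operators, growth of order $q\in[1,2)$ at a solution forces an error at least of order $n^{-1/(2-q)}$, and an error bound with exponent $\gamma\in(0,1]$ yields the rate $n^{-\gamma/\max\{1,2-2\gamma\}}$. Both exponents are optimal for this method.

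**Keywords** Error bound · Modulus of continuity · Projection-type method · Pseudomonotone operator · Rate of convergence · Sharp solution

**Mathematics Subject Classification (2020)** 47J20 · 47J25 · 65K15 · 90C33

## 1 Introduction

Let $C$ be a nonempty, closed and convex subset of a real Hilbert space $H$, and let $F:C\to H$. The variational inequality problem asks for a point $p\in C$ such that
$$\langle Fp,x-p\rangle\ge0\quad\forall x\in C.\tag{1}$$
We write $Sol(C,F)$ for its solution set and $P_C$ for the metric projection onto $C$. For a fixed $\lambda>0$, the solutions are the zeros of the residual
$$r(x):=x-P_C(x-\lambda Fx).$$

For a monotone and Lipschitz continuous operator, the standard method is Korpelevich's extragradient method [11]. It converges linearly when $\|r(x)\|$ bounds the distance to the solution set up to a constant factor [16]. Still more is usually expected at a *sharp* solution, that is, a point $p\in C$ such that
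$$\langle Fp,x-p\rangle\ge\alpha\|x-p\|\quad\forall x\in C\tag{2}$$
for some $\alpha>0$. The solution of a uniquely solvable linear program is an example. Conditions of this kind are the classical source of finite termination theorems; see [1, 3, 12].

Iusem and Svaiter [10] and Solodov and Svaiter [15] dispensed with Lipschitz continuity by searching for a suitable point $y_n$ between $x_n$ and $x_n-r(x_n)$. The method of [15] then sets
$$x_{n+1}=P_{C\cap H_n}x_n,\qquad H_n:=\{x:\langle Fy_n,x-y_n\rangle\le0\}.\tag{3}$$
He [9] changed both the search rule and the half-space. Assuming Lipschitz continuity and an error bound, he obtained the estimate $dist(x_n,Sol(C,F))=O(n^{-1/2})$ for his method.

More recently, Reich, Thong, Dong, Li and Dung [14, Algorithm 3] proposed the following scheme. (We correct an evident misprint in the definition of $C_n$.)

---

**Algorithm 1**

**Initialization:** Fix $\mu>0$, $l\in(0,1)$, $\lambda\in(0,1/\mu)$ and $x_1\in C$.

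**Step 1.** Put $z_n=P_C(x_n-\lambda Fx_n)$ and $r_n=x_n-z_n$. Stop if $r_n=0$.

**Step 2.** Put $y_n=x_n-\tau_nr_n$, where $\tau_n$ is the largest $\tau\in\{1,l,l^2,\dots\}$ for which
$$\langle Fx_n-F(x_n-\tau r_n),r_n\rangle\le\frac\mu2\|r_n\|^2.\tag{4}$$

**Step 3.** Put $x_{n+1}=P_{C_n}x_n$, where $C_n:=\{x\in C:h_n(x)\le0\}$ and
$$h_n(x):=\langle Fy_n,x-x_n\rangle+b_n,\qquad b_n:=\frac{\tau_n}{2\lambda}\|r_n\|^2.$$
Increase $n$ by one and return to Step 1.

---

They proved weak convergence for solvable problems in which $F$ is pseudomonotone and uniformly continuous, and $\|F(\cdot)\|$ is sequentially weakly lower semicontinuous. In their experiments, the method outperforms (3).

The hyperplane $\{h_n=0\}$ passes strictly between $x_n$ and $y_n$, so we call the cut *shallow*. In all the experiments of [14], the operator vanishes at the solution. This leads us to ask what the shallow cut costs when the constraint is active.

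The case $C=[0,\infty)$, $F\equiv1$ shows that there is a cost. Method (3) stops after finitely many steps. Algorithm 1 eventually reads $x_{n+1}=x_n-x_n^2/(2\lambda)$, so that $nx_n\to2\lambda$ whenever $x_1>0$. We show that such behavior is general. In the following summary, $F$ is pseudomonotone, the problem is solvable and $x_1$ is not a solution.

1. Let $F$ have a concave modulus of continuity $\omega$, and let (2) hold. Then
$$\frac{2\lambda\alpha+o(1)}{n}\le\|x_n-p\|=O\big(\omega(1/n)\big).$$
If $\omega$ satisfies Dini's condition, then $(\tau_1+\dots+\tau_n)\|x_n-p\|$ has a positive limit. If $C$ is a polyhedron, then $(\tau_1+\dots+\tau_n)(x_n-p)$ converges to one of finitely many explicit vectors (Theorem 3.1).

2. Let $F$ be Lipschitz continuous. For every solution $p$, the quotient $\langle Fp,x_n-p\rangle/\|x_n-p\|^2$ grows at most linearly. Hence growth of order $q<2$ at $p$ forces an error at least of order $n^{-1/(2-q)}$ (Theorem 3.2). The sharper the solution, the larger this lower bound.

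3. Let $F$ be Lipschitz continuous, and let an error bound with exponent $\gamma\in(0,1]$ hold on a ball which is centered at a solution and contains $x_1$. Then the error is $O(n^{-\gamma/\max\{1,2-2\gamma\}})$ (Theorem 3.3). For $\gamma=1$ and a unique solution $p$, the worst-case error over this ball decays geometrically if $Fp\perp C-p$, and is exactly of order $1/n$ otherwise (Theorem 3.4).

In the setting of the third result, inequality (22) of [14] gives only $O(n^{-\gamma/(4-2\gamma)})$. For $\gamma=1$, this is the order $n^{-1/2}$ found in [9]. We know of no better published estimate for Algorithm 1, and of no earlier lower bound for it.

The closest classical analogue of our lower bounds is the theorem of Canon and Cullum [4] on the Frank–Wolfe method. Our proofs borrow three known ideas: the monotonicity of a Rayleigh quotient along homogeneous gradient flows [2], the decreasing speed of proximal sequences [13], and Fukushima's regularized gap function [7].

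Section 2 collects definitions and elementary facts. Section 3 contains the rate theorems. In Section 4 we work out examples which show that the rates are optimal.

## 2 Preliminaries

For positive sequences, $u_n\sim v_n$ means that $u_n/v_n\to1$, and $u_n\asymp v_n$ means that $u_n/v_n$ stays between two positive constants. The normal cone to $C$ at $x$ is denoted by $N_C(x)$. A *polyhedron* is a set
$$\{x\in H:\langle a_i,x\rangle\le\rho_i,\ i=1,\dots,k\}.\tag{5}$$
Its normal cone at $x$ is generated by those $a_i$ whose constraints are active at $x$.

**Definition 2.1** Let $F:C\to H$.

1. $F$ is *pseudomonotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$ for all $x,y\in C$.
2. A *modulus* is a continuous, nondecreasing and concave function $\omega:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. We say that $F$ *has modulus* $\omega$ if $\|Fx-Fy\|\le\omega(\|x-y\|)$ for all $x,y\in C$.
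3. A solution $p$ has *growth of order* $q$ if, for some $\alpha>0$, we have $\langle Fp,x-p\rangle\ge\alpha\|x-p\|^q$ for all $x\in C$ near $p$.
4. An *error bound with exponent* $\gamma\in(0,1]$ holds on a set $B$ if, for some $K>0$,
$$dist(x,Sol(C,F))\le K\|r(x)\|^\gamma\quad\forall x\in C\cap B.$$

A modulus is subadditive, and $\omega(t)/t$ is nonincreasing. Since $C$ is convex, every uniformly continuous operator on $C$ has a modulus.

For solvable problems in finite dimensions, an error bound with exponent $1$ holds on bounded sets in two standard cases: when $F$ is strongly monotone and Lipschitz continuous, and when $F$ is affine and $C$ is a polyhedron. See [6, Chapter 6].

**Lemma 2.1** ([8]) *The projection $P_C$ is nonexpansive. A point $z\in C$ equals $P_Cx$ if and only if $\langle x-z,u-z\rangle\le0$ for all $u\in C$. In this case, $\|z-u\|^2\le\|x-u\|^2-\|x-z\|^2$ for all $u\in C$.*

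In particular, for $x\in C$ we have
$$\|r(x)\|^2\le\lambda\langle Fx,r(x)\rangle\quad\text{and}\quad\|r(x)\|\le\lambda\|Fx\|.\tag{6}$$

**Lemma 2.2** ([5]) *Let $F$ be continuous and pseudomonotone. A point $p\in C$ solves (1) if and only if $\langle Fx,x-p\rangle\ge0$ for all $x\in C$.*

For such an operator, $Sol(C,F)$ is therefore closed and convex, and
$$\langle Fp,p'-p\rangle=0\quad\forall p,p'\in Sol(C,F).\tag{7}$$
By (7), a sharp solution is the only solution.

**Lemma 2.3** *Let $\{u_n\}$ be a nonincreasing sequence of positive numbers, let $a,\sigma>0$, and put $\pi_n:=(u_n-u_{n+1})/u_n^{1+\sigma}$.*

i) *If $\pi_n\ge a$ for all $n$, then $u_{n+1}\le(a\sigma n)^{-1/\sigma}$.*

ii) *If $u_n\to0$ and $\limsup\pi_n\le a$, then $\liminf n^{1/\sigma}u_n\ge(a\sigma)^{-1/\sigma}$. If, moreover, $\pi_n\to a$, then $u_n\sim(a\sigma n)^{-1/\sigma}$.*

*Proof* By the mean value theorem, $u_{n+1}^{-\sigma}-u_n^{-\sigma}=\sigma\pi_n(u_n/\xi_n)^{1+\sigma}$ for some $\xi_n\in[u_{n+1},u_n]$. In case ii), $u_n/\xi_n\to1$. Both assertions follow by summation. □

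## 3 Main results

The following conditions are in force throughout this section.

**Condition 3.1** *The set $C\subset H$ is nonempty, closed and convex.*

**Condition 3.2** *The operator $F:C\to H$ is pseudomonotone and has a modulus $\omega$.*

**Condition 3.3** *The set $Sol(C,F)$ is nonempty.*

We do not assume that $\|F(\cdot)\|$ is weakly lower semicontinuous. Unless stated otherwise, $\{x_n\}$ is generated by Algorithm 1 from a point $x_1\in C\setminus Sol(C,F)$. We write
$$\Delta_n:=x_n-x_{n+1},\qquad d_n:=dist(x_n,Sol(C,F)),\qquad\theta:=1-\lambda\mu\in(0,1).$$

In the first lemma, the well-definedness of the method, the first inequality in ii) and assertion iv) are due to [14]. We include their short proofs.

**Lemma 3.1** *Algorithm 1 is well defined and never stops. For all $n$ and all $p\in Sol(C,F)$, the following hold.*

i) *There is $\kappa_n>0$ with $x_{n+1}=P_C(x_n-\kappa_nFy_n)$. Moreover,*
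$$\langle Fy_n,\Delta_n\rangle=b_n,\qquad\|\Delta_n\|^2\le\kappa_nb_n,\qquad\|\Delta_n\|\le\|r_n\|.$$

ii) *$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\|\Delta_n\|^2$ and $0<\theta\|\Delta_n\|\le\|x_{n+1}-p\|$.*

iii) *Either $\tau_n=1$ or $\frac\mu2\|r_n\|<\omega(\tau_n\|r_n\|/l)$.*

iv) *$r_n\to0$.*

*Proof* Suppose that $x_n$ is not a solution. The search (4) terminates because $F$ is continuous. If $\tau_n<1$, then $\tau_n/l$ was rejected, which gives iii).

By (4) and (6), $\langle Fy_n,r_n\rangle\ge(1/\lambda-\mu/2)\|r_n\|^2$. Together with Lemma 2.2, this yields
$$h_n(p)\le h_n(y_n)\le-\theta b_n<0.\tag{8}$$
Thus $p,y_n\in C_n$. The first inequality in ii) follows, as does $\|\Delta_n\|\le\|x_n-y_n\|\le\|r_n\|$.

Put $u_\kappa:=P_C(x_n-\kappa Fy_n)$. The function $\kappa\mapsto h_n(u_\kappa)$ is continuous and equals $b_n>0$ at $\kappa=0$. By Lemma 2.1,
$$\kappa\langle Fy_n,u_\kappa-y_n\rangle\le\langle x_n-u_\kappa,u_\kappa-y_n\rangle\le\tfrac14\|x_n-y_n\|^2.$$
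In view of (8), the function is negative for large $\kappa$, so it has a zero $\kappa_n>0$. For every $u\in C$, Lemma 2.1 gives
$$\langle x_n-u_{\kappa_n},u-u_{\kappa_n}\rangle\le\kappa_n\langle Fy_n,u-u_{\kappa_n}\rangle=\kappa_nh_n(u).$$
The right-hand side is nonpositive on $C_n$. Hence $u_{\kappa_n}=x_{n+1}$ and $h_n(x_{n+1})=0$. It follows that $\langle Fy_n,\Delta_n\rangle=b_n$, that $\Delta_n\ne0$, and that
$$\langle\Delta_n,x_{n+1}-u\rangle\ge\kappa_n\langle Fy_n,x_{n+1}-u\rangle=-\kappa_nh_n(u)\quad\forall u\in C.\tag{9}$$

Taking $u=x_n$ in (9) completes the proof of i). Taking $u=p$, we get
$$\langle\Delta_n,x_{n+1}-p\rangle\ge\theta\kappa_nb_n\ge\theta\|\Delta_n\|^2.$$
This completes the proof of ii) and shows that $x_{n+1}$ is not a solution.

Finally, ii) and (6) show that $\{x_n\}$, $\{y_n\}$ and $\{Fy_n\}$ are bounded and that $\Delta_n\to0$. Hence $b_n\to0$. If $\|r_n\|$ stayed away from zero along a subsequence, then $\tau_n$ and $\tau_n\|r_n\|$ would tend to zero along it. This contradicts iii). □

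Once a solution $p$ has been fixed, we use the notation
$$\delta_n:=\|x_n-p\|,\qquad J_n:=\langle Fp,x_n-p\rangle,\qquad\Lambda_n:=\frac{J_n}{\delta_n},\qquad\varepsilon_n:=\|Fy_n-Fp\|.$$
Thus $\delta_n$ is positive and decreasing, and $0\le\Lambda_n\le\|Fp\|$. The next lemma says that a large slope $\Lambda_{n+1}$ forces a short step, and that the slope can hardly increase.

**Lemma 3.2** *For every $p\in Sol(C,F)$ and every $n$,*
$$(\Lambda_{n+1}-\varepsilon_n)\|\Delta_n\|\le b_n,\qquad|J_n-J_{n+1}-b_n|\le\varepsilon_n\|\Delta_n\|,\tag{10}$$
$$\Lambda_{n+1}\le\max\Big\{2\varepsilon_n,\ \Lambda_n+2\varepsilon_n\frac{\delta_n-\delta_{n+1}}{\delta_n}\Big\}.\tag{11}$$

*Proof* Inequality (9) with $u=p$ gives $\|\Delta_n\|\ge\kappa_n(\Lambda_{n+1}-\varepsilon_n)$. Since $\|\Delta_n\|^2\le\kappa_nb_n$, the first inequality in (10) follows. The second holds because $J_n-J_{n+1}-b_n=\langle Fp-Fy_n,\Delta_n\rangle$.

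If $\Lambda_{n+1}>2\varepsilon_n$, then (10) yields
$$J_n-J_{n+1}\ge(\Lambda_{n+1}-2\varepsilon_n)\|\Delta_n\|\ge(\Lambda_{n+1}-2\varepsilon_n)(\delta_n-\delta_{n+1}).$$
Adding $J_{n+1}=\Lambda_{n+1}\delta_{n+1}$ and dividing by $\delta_n$, we obtain (11). □

**Lemma 3.3** *Let $C$ be the polyhedron (5), and suppose that $x_n\to p\in Sol(C,F)$. Then either $J_n=0$ for all large $n$, or*
$$\frac{x_n-p}{\delta_n}\to\frac{m}{\|m\|}\quad\text{and}\quad\Lambda_n\to\|m\|.$$
*Here $m\ne0$ is the orthogonal projection of $Fp$ onto $\{a_i:i\in I\}^\perp$ for some, possibly empty, set $I$ of constraints active at $p$.*

*Proof* Put $c:=Fp$ and $e_n:=Fy_n-c$. Since $y_n\to p$, we have $e_n\to0$. Let $m_n$ be the element of least norm in $c+N_C(x_n)$. The sequence $\{m_n\}$ takes only finitely many values.

Put $v_n:=\Delta_n/\kappa_n$ and $w_n:=v_n-e_n$. By Lemma 3.1 i), $w_n\in c+N_C(x_{n+1})$. Therefore
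$$\|w_n-m_{n+1}\|^2\le\|w_n\|^2-\|m_{n+1}\|^2.$$
The monotonicity of $N_C$ gives $\langle m_n-w_n,v_n\rangle\ge0$. Since $m_n-w_n=(m_n+e_n)-v_n$, it follows that
$$\|m_n-w_n\|^2\le\|m_n+e_n\|^2-\|v_n\|^2.$$
In particular, $\{v_n\}$ is bounded. Adding the last two inequalities, we get
$$\|m_n-w_n\|^2+\|w_n-m_{n+1}\|^2\le\|m_n\|^2-\|m_{n+1}\|^2+o(1).$$
As $\|m_n\|$ takes finitely many values, it is eventually nonincreasing, and hence eventually constant. The left-hand side thus tends to zero. Consequently, $m_n$ equals a fixed vector $m$ for all large $n$, and $v_n\to m$.

If $m=0$, then $-c\in N_C(x_n)$ for large $n$. This gives $J_n\le0$, so $J_n=0$.

Let $m\ne0$. We have $x_n-p=\sum_{k\ge n}\kappa_kv_k$. Taking the inner product with $m$ shows that $\sum\kappa_k<\infty$. Hence
$$x_n-p=\Big(\sum_{k\ge n}\kappa_k\Big)(m+o(1)),$$
which proves the convergence of the directions.

For a large $n$, write $m=c+\sum_{i\in I}t_ia_i$, where all $t_i>0$ and the constraints in $I$ are active at $x_n$. These constraints are then active at $p$ too. By minimality, $\langle m,a_i\rangle=0$ for $i\in I$. Thus $m$ is the asserted projection, and $\Lambda_n\to\langle c,m\rangle/\|m\|=\|m\|$. □

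### 3.1 Sharp solutions

In this subsection $F$ need not be Lipschitz continuous. We put $S_n:=\tau_1+\dots+\tau_n$.

**Theorem 3.1** *Assume Conditions 3.1–3.3. Let $p$ satisfy (2), and let $x_1\ne p$.*

i) *The sequence $\{x_n\}$ converges strongly to $p$, and*
$$\liminf_{n\to\infty}n\|x_n-p\|\ge2\lambda\alpha,\qquad\|x_n-p\|=O\big(\omega(1/n)\big).$$
*The upper bound is uniform for $x_1$ in a neighborhood of $p$.*

ii) *If $\int_0^1\omega(t)\,dt/t<\infty$, then $\Lambda:=\lim\Lambda_n$ exists, $\alpha\le\Lambda\le\|Fp\|$, and*
$$S_n\|x_n-p\|\to2\lambda\Lambda.$$

iii) *If $C$ is a polyhedron, then, for any modulus $\omega$,*
$$S_n(x_n-p)\to2\lambda m,$$
*where $m\ne0$ is one of the finitely many vectors described in Lemma 3.3.*

*Proof* **Claim 1.** *We have $x_n\to p$.*

Suppose instead that $\delta_n\downarrow\delta>0$. Since $r_n\to0$, there is $N$ with $\|y_n-p\|\ge\delta/2$ for $n\ge N$. If $\rho>0$ is small enough, then for all $n\ge N$ and all $u\in C$ with $\|u-p\|\le\rho$,
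$$\langle Fu,y_n-u\rangle\ge(\alpha-\omega(\rho))\frac\delta2-(\|Fp\|+\omega(\rho))\rho\ge0.$$
Pseudomonotonicity gives $\langle Fy_n,y_n-u\rangle\ge0$, so $u\in C_n$ by (8). Hence $\|x_n-u\|$ is nonincreasing for $n\ge N$.

Let $k\ge n\ge N$, and take $u=p+t(x_n-p)$ with $t:=\min\{1,\rho/\delta_1\}$. Expanding $\|x_k-u\|^2\le\|x_n-u\|^2$, we find that $2t\langle x_n-p,x_n-x_k\rangle\le\delta_n^2-\delta_k^2$. Therefore
$$\|x_n-x_k\|^2=2\langle x_n-p,x_n-x_k\rangle-(\delta_n^2-\delta_k^2)\le\frac{\delta_n^2-\delta_k^2}{t}.$$
Thus $\{x_n\}$ converges strongly. Its limit has zero residual and so equals $p$, a contradiction.

**Claim 2.** *Fix $\eta\in(0,\lambda\alpha/2]$ with $\omega(\eta)\le\alpha/3$. If $\delta_n\le\eta$, then $z_n=p$, $\varepsilon_n\le\omega(\delta_n)$ and*
$$b_n=\frac{\tau_n\delta_n^2}{2\lambda},\qquad\|\Delta_n\|\le\frac{b_n}{\alpha-\omega(\delta_n)},\qquad|J_n-J_{n+1}-b_n|\le\frac{\omega(\delta_n)\,b_n}{\alpha-\omega(\delta_n)}\le\frac{b_n}2.\tag{12}$$

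For every $u\in C$,
$$\langle x_n-\lambda Fx_n-p,u-p\rangle\le(\eta+\lambda\omega(\eta)-\lambda\alpha)\|u-p\|\le0.$$
Hence $z_n=p$, and $y_n$ lies between $p$ and $x_n$. Now (12) follows from (10), because $\Lambda_{n+1}\ge\alpha$.

**Claim 3.** *The lower bound in* i) *holds.*

By (12), $\limsup(\delta_n-\delta_{n+1})/\delta_n^2\le1/(2\lambda\alpha)$. It remains to apply Lemma 2.3 ii) with $\sigma=1$.

**Claim 4.** *The upper bound in* i) *holds.*

Assume first that $\delta_1\le\eta$, and put $M:=\max\{1,4\lambda\|Fp\|\}$. From (12) and $J_n\le\|Fp\|\delta_n$, we get
$$J_{n+1}\le J_n\Big(1-\frac{\tau_n\delta_n}{M}\Big).$$
We prove by induction that $J_n\le K\omega(1/n)$, where
$$K:=\|Fp\|\max\Big\{\frac{\eta}{\omega(1)},\frac{M}{\omega(1)},\frac{2M}{\mu l}\Big\}.$$
This is clear for $n=1$. Assume it for some $n$, and put $t:=1/(n+1)$.

If $\tau_n\delta_n\ge Mt$, then concavity gives
$$J_{n+1}\le K\frac{n}{n+1}\omega(1/n)\le K\omega(t).$$
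If $\tau_n\delta_n<Mt$, then Lemma 3.1 iii) shows that either
$$\delta_n<Mt\le\frac{M}{\omega(1)}\omega(t)\qquad\text{or}\qquad\delta_n<\frac2\mu\,\omega\Big(\frac{Mt}l\Big)\le\frac{2M}{\mu l}\omega(t).$$
In both cases $J_{n+1}\le\|Fp\|\delta_n\le K\omega(t)$. This completes the induction, and so $\delta_n\le(K/\alpha)\omega(1/n)$.

For an arbitrary starting point, Claim 1 provides $N$ with $\delta_N\le\eta$. We apply the estimate from that index on, and use $\omega(1/(n-N+1))\le N\omega(1/n)$ for $n\ge N$.

**Claim 5.** *If $\Lambda_n\to\Lambda$, then $S_n\delta_n\to2\lambda\Lambda$.*

Note that $\Lambda\ge\alpha$. By (12), $J_n-J_{n+1}\sim\tau_nJ_n^2/(2\lambda\Lambda^2)$. In particular, $J_{n+1}/J_n\to1$, and so
$$\frac1{J_{n+1}}-\frac1{J_n}\sim\frac{\tau_n}{2\lambda\Lambda^2}.$$
Since $1/J_n\to\infty$, summation gives $S_n\to\infty$ and $S_nJ_n\to2\lambda\Lambda^2$. Division by $\Lambda_n$ proves the claim.

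**Claim 6.** *Assertions* ii) *and* iii) *hold.*

For large $n$ we have $2\varepsilon_n\le2\omega(\delta_n)<\alpha\le\Lambda_{n+1}$. Since $\omega(t)/t$ is nonincreasing, (11) gives
$$\Lambda_{n+1}\le\Lambda_n+2\int_{\delta_{n+1}}^{\delta_n}\frac{\omega(t)}t\,dt.$$
Under the hypothesis of ii), these integrals are summable. Hence $\{\Lambda_n\}$ converges, and Claim 5 applies. Assertion iii) follows from Lemma 3.3 and Claim 5, since $J_n\ge\alpha\delta_n>0$. □

*Remark 3.1*

1. If $F$ is $(\mu/2)$-Lipschitz continuous, then $\tau_n=1$ and $S_n=n$. This includes linear programs, for which $F$ is constant.
2. By Claim 2, the auxiliary point $z_n$ equals $p$ for all large $n$, although Algorithm 1 never detects this. Testing $z_n$ would thus remove the difficulty at sharp solutions. Example 2 below shows that it would not do so in general.

The slowdown also affects the viscosity method [14, Algorithm 4]. We read that method with the cut of Algorithm 1, as its convergence proof in [14] does.

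**Corollary 3.1** *Assume Conditions 3.1–3.3, and let $p$ satisfy (2). Let $f:C\to C$ be continuous with $f(p)\ne p$, and let $\beta_n\in(0,1)$ with $\sum\beta_n=\infty$. Start from $x_1\ne p$, and replace the update in Step 3 by*
$$x_{n+1}=\beta_nf(x_n)+(1-\beta_n)P_{C_n}x_n.$$
*Then $\sum\|x_n-p\|^2=\infty$. If $x_n\to p$, then*
$$\sum_{k=1}^n\tau_k\|x_k-p\|^2\sim2\lambda\langle Fp,f(p)-p\rangle\sum_{k=1}^n\beta_k.$$

*Proof* The point $w_n:=P_{C_n}x_n$ results from one step of Algorithm 1. Hence $x_n\ne p$ implies $w_n\ne p$ and $J_{n+1}>0$, so the iteration never stops.

It suffices to treat the case $x_n\to p$. Then $w_n\to p$, and (12) holds for large $n$ with $w_n$ in place of $x_{n+1}$. Therefore
$$J_{n+1}-J_n=\beta_n\big(\langle Fp,f(p)-p\rangle+o(1)\big)-(1+o(1))\frac{\tau_n\delta_n^2}{2\lambda}.$$
The left-hand side has bounded partial sums, and $\langle Fp,f(p)-p\rangle>0$. Summation gives the result. □

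### 3.2 Lipschitz continuous operators

We now drop sharpness and assume that $\omega(t)=Lt$. Then $r$ is Lipschitz continuous with constant $R:=2+\lambda L$. By Lemma 3.1 iii),
$$\tau_n\ge\tau_*:=\min\{1,l\mu/(2L)\}.$$

**Theorem 3.2** *Assume Conditions 3.1–3.3, and let $F$ be $L$-Lipschitz continuous. There is a constant $K_0$, depending only on $\lambda$, $\mu$ and $L$, such that for every $p\in Sol(C,F)$, every $x_1\in C\setminus Sol(C,F)$ and every $n$,*
$$\frac{\langle Fp,x_{n+1}-p\rangle}{\|x_{n+1}-p\|^2}\le\frac{\langle Fp,x_n-p\rangle}{\|x_n-p\|^2}+K_0.\tag{13}$$
*In particular, if $p$ has growth of order $q\in[1,2)$ with constant $\alpha$, then*
$$\liminf_{n\to\infty}n^{1/(2-q)}\|x_n-p\|\ge(\alpha/K_0)^{1/(2-q)}.$$

*Proof* Since $p=P_C(p-\lambda Fp)$, we have $\|r_n\|\le R\delta_n$ and $\|z_n-p\|\le R\delta_n$. Thus $\varepsilon_n\le LR\delta_n$. Lemma 3.1 ii) gives
$$\|\Delta_n\|\le\delta_n\qquad\text{and}\qquad\delta_n\le\delta_{n+1}+\|\Delta_n\|\le\frac2\theta\delta_{n+1}.$$
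Consequently,
$$b_n+\varepsilon_n\|\Delta_n\|\le K_1\delta_n^2,\qquad K_1:=\frac{R^2}{2\lambda}+LR.\tag{14}$$

By (11), $\Lambda_{n+1}\le\Lambda_n+2\varepsilon_n$. By (10) and (14), $\Lambda_{n+1}(\delta_n-\delta_{n+1})\le K_1\delta_n^2$. Therefore
$$\frac{\Lambda_{n+1}}{\delta_{n+1}}=\frac{\Lambda_{n+1}}{\delta_n}+\frac{\Lambda_{n+1}(\delta_n-\delta_{n+1})}{\delta_n\delta_{n+1}}\le\frac{\Lambda_n}{\delta_n}+2LR+\frac{2K_1}\theta.$$
This is (13).

The last assertion is trivial if the decreasing sequence $\{\delta_n\}$ has a positive limit. Otherwise, it follows from $\alpha\delta_n^{q-2}\le J_1/\delta_1^2+K_0n$, which holds for large $n$. □

*Remark 3.2* Let $Fp\ne0$ and $\rho_n:=J_1/\delta_1^2+K_0n$. By (13), $x_n$ lies outside the open ball with center $p+Fp/(2\rho_n)$ and radius $\|Fp\|/(2\rho_n)$. This ball touches the supporting hyperplane of $C$ at $p$ from the feasible side, and its radius shrinks only like $1/n$. If $C$ is more pointed at $p$ than a paraboloid, the iterates cannot pass around the ball.

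For the upper bounds we need to sum the squares of the residuals. The argument in [14] controls only their fourth powers.

**Lemma 3.4** *Let $F$ be $L$-Lipschitz continuous. There is a constant $K_2$, depending only on $\lambda$, $\mu$, $l$ and $L$, such that*
$$T_n:=\sum_{k\ge n}\|r_k\|^2\le K_2\big(\langle Fx_n,r_n\rangle+d_n^2\big).\tag{15}$$

*Proof* Consider the regularized gap function [7]
$$g(x):=\max_{z\in C}\Big\{\langle Fx,x-z\rangle-\frac1{2\lambda}\|x-z\|^2\Big\},\qquad x\in C.$$
The maximum is attained at $z=x-r(x)$, so $0\le g(x)\le\langle Fx,r(x)\rangle$.

We bound $g(x_n)$ from below by choosing $z=z_{n+1}$. Since $x_n-z_{n+1}=\Delta_n+r_{n+1}$, this gives
$$g(x_n)-g(x_{n+1})\ge\langle Fx_n,\Delta_n\rangle+\langle Fx_n-Fx_{n+1},r_{n+1}\rangle-\frac1\lambda\langle\Delta_n,r_{n+1}\rangle-\frac1{2\lambda}\|\Delta_n\|^2.$$
By Lemma 3.1 i),
$$\langle Fx_n,\Delta_n\rangle\ge b_n-L\|r_n\|\|\Delta_n\|,\qquad\|\Delta_n\|\le\|r_n\|,\qquad\|r_{n+1}\|\le(1+R)\|r_n\|.$$
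With $M:=L+(L+1/\lambda)(1+R)+1/(2\lambda)$, it follows that
$$g(x_n)-g(x_{n+1})\ge\frac{\tau_*}{2\lambda}\|r_n\|^2-M\|r_n\|\|\Delta_n\|\ge\frac{\tau_*}{4\lambda}\|r_n\|^2-\frac{\lambda M^2}{\tau_*}\|\Delta_n\|^2.$$
Lemma 3.1 ii) gives $\sum_{k\ge n}\|\Delta_k\|^2\le d_n^2$. Summation now yields (15). □

Let $B$ be a closed ball of positive radius centered at a solution. By Lemma 3.1 ii), a sequence which starts in $C\cap B$ stays there. We define the worst-case error
$$E_n(B):=\sup\{d_n:x_1\in C\cap B\},$$
with the convention that $d_n=0$ if $x_1$ is a solution. In the next two proofs, $K$ denotes constants which do not depend on $n$ or on $x_1\in C\cap B$.

**Theorem 3.3** *Assume Conditions 3.1–3.3. Let $F$ be Lipschitz continuous, and let an error bound with exponent $\gamma\in(0,1]$ hold on a closed ball $B$ centered at a solution. Then*
$$E_n(B)=\begin{cases}O(n^{-\gamma})&\text{if }1/2\le\gamma\le1,\\[2pt]O\big(n^{-\gamma/(2-2\gamma)}\big)&\text{if }0<\gamma\le1/2.\end{cases}$$

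*Proof* Put $\nu:=\min\{1,2\gamma\}$. Since $F$ and $r$ are bounded on $C\cap B$, inequality (15) and the error bound give
$$T_n\le K\|r_n\|^\nu=K(T_n-T_{n+1})^{\nu/2}.$$
By Lemma 2.3 i) with $\sigma=2/\nu-1$, we have $T_{n+1}\le Kn^{-\nu/(2-\nu)}$. Since $\{d_n\}$ is nonincreasing,
$$n\,d_{2n}^{2/\gamma}\le K\sum_{k=n+1}^{2n}\|r_k\|^2\le Kn^{-\nu/(2-\nu)}.$$
Thus $d_{2n+1}\le d_{2n}\le Kn^{-\gamma/(2-\nu)}$, as asserted. □

**Theorem 3.4** *Assume the hypotheses of Theorem 3.3 with $\gamma=1$, and let $p$ be the center of $B$.*

i) *If $\langle Fp',x-p'\rangle=0$ for all $p'\in Sol(C,F)$ and all $x\in C$, then $E_n(B)$ decays geometrically.*

ii) *If $\langle Fp,u-p\rangle>0$ for some $u\in C$, then $E_n(B)\asymp1/n$.*

iii) *Let $C$ be a polyhedron, and suppose that $x_1\in C\cap B$ is not a solution. Then $\{x_n\}$ converges strongly to a solution $x^*$. Either $\langle Fx^*,x_n-x^*\rangle=0$ for all large $n$ and the convergence is R-linear, or $\|x_n-x^*\|\asymp1/n$.*

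*Proof* i) Let $p'$ be the solution nearest to $x_n$. Since $x_n,z_n\in C$, we have $\langle Fp',r_n\rangle=0$. Hence $\langle Fx_n,r_n\rangle\le Ld_n\|r_n\|$. By (15) and the error bound,
$$T_n\le K\|r_n\|^2=K(T_n-T_{n+1}).\tag{16}$$
Thus $T_n$ decays geometrically, uniformly in $x_1$. The same is true of $d_n$, because $d_n^2\le KT_n$.

ii) The upper bound is Theorem 3.3. For the lower bound, we may assume that $u\in B$. Put
$$a:=\langle Fp,u-p\rangle,\qquad\zeta:=\min\Big\{1,\frac{a}{2K_1\|u-p\|^2}\Big\}.$$
Given $N$, start from $x_1=p+(\zeta/N)(u-p)$. By (7), this point is not a solution. By (10) and (14), each step decreases $J_n$ by at most $K_1\delta_1^2$. Therefore
$$J_N\ge\frac{\zeta a}N-NK_1\frac{\zeta^2\|u-p\|^2}{N^2}\ge\frac{\zeta a}{2N}.$$
On the other hand, (7) gives $J_N\le\|Fp\|d_N$.

iii) By Lemma 3.1 ii), $\|x_k-x_n\|\le2d_n$ for $k\ge n$. Hence $\{x_n\}$ converges to a solution $x^*$, and $\|x_n-x^*\|\le2d_n=O(1/n)$. We apply Lemma 3.3 at $x^*$.

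In its first alternative, for large $n$ we have
$$\langle Fx^*,r_n\rangle=-\langle Fx^*,z_n-x^*\rangle\le0.$$
Thus $\langle Fx_n,r_n\rangle\le2Ld_n\|r_n\|$, and (16) holds for large $n$. This gives R-linear convergence.

In its second alternative, $\Lambda_n\to\|m\|>0$, while $\Lambda_n/\|x_n-x^*\|=O(n)$ by (13). This gives the lower bound of order $1/n$. □

*Remark 3.3* For a linear program, the equality $\langle Fx^*,x_n-x^*\rangle=0$ would make $x_n$ a solution, which Lemma 3.1 excludes. Thus the error is exactly of order $1/n$ for every solvable finite-dimensional linear program and every nonoptimal starting point.

## 4 Illustrations

The examples below are worked out analytically, for arbitrary admissible parameters $\lambda$, $\mu$ and $l$. We repeatedly use the following observation. If the projection of $x_n$ onto the half-space $\{h_n\le0\}$ belongs to $C$, then it equals $x_{n+1}$. In that case $\Delta_n$ is parallel to $Fy_n$, and $\|\Delta_n\|=b_n/\|Fy_n\|$.

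*Example 1* We show that the uniform bound $O(\omega(1/n))$ in Theorem 3.1 is optimal for every modulus $\omega$. If $\omega(t)/t$ is bounded, this follows from the lower bound in that theorem. So let $\omega(t)/t\to\infty$ as $t\downarrow0$.

Put $s_k:=2^{-k}$, and choose $k_0\ge3$ such that $\omega(s_k/2)\ge4\mu s_k$ for $k\ge k_0$. Define
$$\varphi(s):=\sup_{k\ge k_0}\max\{0,\,4\mu s_k-\omega(|s-s_k|)\},$$
$$C:=\{(s,t)\in\mathbb R^2:t\ge|s|\},\qquad F(s,t):=\big(0,\ 1/\lambda+\varphi(s)\big).$$
The operator $F$ has modulus $\omega$. It is pseudomonotone because it is a positive function times a fixed vector. The origin is a sharp solution.

We have $\varphi(s_k)\ge4\mu s_k$. For $0\le s\le s_k$, the terms of the supremum with index less than $k$ vanish, and those with index greater than $k$ are at most $2\mu s_k$. Hence, for such $s$,
$$\omega(s_k-s)\ge2\mu s_k\quad\Longrightarrow\quad\varphi(s_k)-\varphi(s)\ge2\mu s_k.\tag{17}$$

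Given a large $N$, choose $k\ge k_0$ with $2\mu s_k\le\omega(1/(5N))<4\mu s_k$, and start from $x_1=(s_k,2s_k)$. Suppose that $x_n=(s_k,t_n)$ with $\frac32s_k\le t_n\le2s_k$. Then $x_n-\lambda Fx_n$ lies in the polar cone $-C$, so $z_n=0$ and $r_n=x_n$. Rule (4) gives
$$\varphi(s_k)-\varphi((1-\tau_n)s_k)\le\frac\mu2\cdot\frac{s_k^2+t_n^2}{t_n}\le\frac54\mu s_k.$$
By (17), $\omega(\tau_ns_k)<2\mu s_k$, and therefore $\tau_ns_k<1/(5N)$.

The projection onto $\{h_n\le0\}$ thus lowers the second coordinate by at most
$$\lambda b_n\le\frac52\tau_ns_k^2<\frac{s_k}{2N},$$
and it stays in $C$. By induction, $x_n$ has the assumed form for all $n\le N$. Consequently,
$$\|x_N\|\ge s_k>\frac{\omega(1/(5N))}{4\mu}\ge\frac{\omega(1/N)}{20\mu}.$$
The starting point depends on $N$ and tends to the solution as $N\to\infty$.

*Example 2* We show that the exponent in Theorem 3.2 is attained. For $q=1$, see the example in the Introduction. Let $1<q<2$,
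$$C:=\{(s,t)\in\mathbb R^2:t\ge|s|^q\},\qquad F\equiv(0,1).$$
The origin is the only solution, and it has growth of order $q$.

Let $x\in C$ and $z=(s',t'):=x-r(x)$. Lemma 2.1 gives $\lambda t'\le\langle x-z,z\rangle\le\|x\|^2$. Hence $\|z\|=O(\|x\|^{2/q})$, and so $\|r(x)\|/\|x\|\to1$ as $x\to0$. In particular, an error bound with exponent $1$ holds near the origin.

Let $x_1\ne0$ lie on the boundary of $C$. By Lemma 3.1, all the points $x_n=(s_n,t_n)$ lie on the boundary, and $x_n\to0$. Thus $\|x_n\|\sim t_n^{1/q}$. Since $\tau_n=1$, we get
$$t_n-t_{n+1}=b_n\sim\frac{t_n^{2/q}}{2\lambda}.$$
Lemma 2.3 ii) now yields
$$\|x_n\|\sim\Big(\frac{2\lambda q}{(2-q)\,n}\Big)^{1/(2-q)}.$$
In particular, the dichotomy in Theorem 3.4 iii) does not extend to curved sets.

The auxiliary points are slow as well. If $\xi_n$ is the absolute value of the first coordinate of $z_n$, then the optimality condition for this projection reads
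$$\xi_n+q\xi_n^{q-1}(\lambda+\xi_n^q-t_n)=|s_n|.$$
Hence $\|z_n\|\asymp\|x_n\|^{1/(q-1)}$, which is again a power of $n$.

*Example 3* We show that both exponents in Theorem 3.3 are optimal.

(a) Let $1/2\le\gamma\le1$, $C:=[-1,1]\times[0,1]$ and $F(s,t):=(|s|^{1/\gamma}\operatorname{sgn}s,\,1)$. This operator is monotone and Lipschitz continuous, and the origin is the only solution. Near the origin,
$$r(s,t)=(\lambda|s|^{1/\gamma}\operatorname{sgn}s,\ t).$$
Thus an error bound with exponent $\gamma$ holds on a small ball $B$ centered there.

For a small $\epsilon>0$, start from $x_1=(\epsilon^\gamma,\epsilon)$. The disc of radius $\epsilon$ about $x_1$ lies in $C$. As long as $\|x_n-x_1\|\le\epsilon/2$, we have $b_n\le K\epsilon^2$ with $K$ independent of $\epsilon$. Since $\|Fy_n\|\ge1$, it follows that $\|\Delta_n\|\le K\epsilon^2$. Hence $\|x_n\|\ge\epsilon^\gamma/2$ for $n\le1/(2K\epsilon)$, and $E_n(B)\asymp n^{-\gamma}$.

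(b) Let $0<\gamma\le1/2$, let $C$ be the closed unit disc, and let $Fx:=\|x\|^{1/\gamma-1}Ux$, where $U$ is the rotation by $\pi/2$. This operator is Lipschitz continuous. It is pseudomonotone because $\langle Ux,y-x\rangle=\langle Uy,y-x\rangle$. The origin is the only solution, and $\|r(x)\|=\lambda\|x\|^{1/\gamma}$ near it. Thus an error bound with exponent $\gamma$ holds on a small ball $B$ centered there.

The half-plane $\{h_n\le0\}$ contains the origin, so the projection of $x_n$ onto it lies in $C$. Hence $\Delta_n$ is parallel to $Fy_n$, and therefore orthogonal to $y_n$. Using (6), we obtain
$$\|x_n\|^2-\|x_{n+1}\|^2\le2\langle\Delta_n,x_n-y_n\rangle\le2\|r_n\|^2\le2\lambda^2\|x_n\|^{2/\gamma}.$$
By Lemma 2.3 ii) and Theorem 3.3, $\|x_n\|\asymp n^{-\gamma/(2-2\gamma)}$ for every nonzero $x_1\in C\cap B$.

*Example 4* In [14, Example 2], $C=[-5,5]^k$ and $Fx=Mx+w$ with a positive definite matrix $M$. The experiments there use $w=0$. This falls under Theorem 3.4 i), which accounts for the fast convergence reported.

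Now let the entries of $w$ be so large that all the entries of $Fp$ are positive at $p=(-5,\dots,-5)$. Then $p$ is a sharp solution. By Theorem 3.1, the error is exactly of order $1/n$ for every $x_1\ne p$. Moreover, $S_n(x_n-p)\to2\lambda m$, where $m\ne0$ and each entry of $m$ is either zero or the corresponding entry of $Fp$.

## 5 Conclusions

The offset $b_n$ of the cut in Algorithm 1 is at most quadratic in the residual, whereas its normal vector $Fy_n$ need not tend to zero. We have measured the effect of this mismatch for pseudomonotone problems.

At a sharp solution, the error lies between the orders $1/n$ and $\omega(1/n)$. It obeys an exact asymptotic law under Dini's condition or on a polyhedron. For Lipschitz continuous operators, we have found the optimal lower bound under growth of order $q<2$, and the optimal worst-case rate under an error bound with any exponent $\gamma\in(0,1]$.

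We have not determined the rate for non-Lipschitz operators at solutions which are not sharp. We also do not know whether Dini's condition is needed in Theorem 3.1 ii), or whether, for a general modulus, a single sequence can attain the order $\omega(1/n)$.
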